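# Sufficient Forecasting Using Multi-Index Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient forecasting lets the target be an unknown function of a few indices of latent factors, but it requires every predictor to be linear in those factors. We study a panel in which each of $p$ predictors is itself an unknown, possibly non-monotone function of noise and of its own $L$ unknown indices of $K$ factors. For $L=K$ the factors are determined at best up to a smooth change of coordinates. For every $L<K$, we show that an explicit rigidity condition identifies them up to an affine map, as in the linear model. Rigidity and pervasiveness hold with probability tending to one after a small random perturbation of arbitrary smooth links and loadings. Under these two conditions we construct a polynomial-time estimator of the factors from $T$ dates, with root mean squared error of order $(p^{-1/2}+T^{-1/2})\log(pT)$. The result assumes fixed and known $K$ and $L$, smooth links, sub-Gaussian noise, and mixing factors whose density is bounded above and below on a compact convex set. The rate is optimal up to the logarithm when $T\ge p$. Under its usual conditions, sliced inverse regression on the estimated factors keeps the rate of sufficient forecasting with linear predictors, up to logarithms.

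## 1 Introduction

Factor models are the standard tool for forecasting one series from a large panel. Principal components extract the factors, and the target is then regressed on them (Stock and Watson, 2002; Bai, 2003). Fan, Xue and Yao (2017) removed linearity from the second step. Their *sufficient forecasting* allows the target to be an unknown function of several linear indices of the factors. It estimates these indices by sliced inverse regression (Li, 1991) at the rate $\omega_{p,T}=p^{-1/2}+T^{-1/2}$. Later work allows higher inverse moments and a growing number of factors (Luo et al., 2022), but the predictors remain linear in the factors.

This asymmetry is hard to defend. In the empirical study of Fan, Xue and Yao, each of 108 macroeconomic series serves in turn as the target and as a predictor for the others. If a series needs several indices and an unknown link in the first role, it needs them in the second. Principal components then estimate nonlinear features of the factors, in which the target need not have an index structure. Can the right coordinates still be found when no series is linear in them?

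Existing results on nonlinear factor models do not answer this question. Chen, Fernández-Val and Weidner (2021) and Huang and Gu (2026) use one index per series and a known link. Ganti, Balzano and Willett (2015) and Chao et al. (2026) allow one unknown monotone link common to all series. Series-specific monotone links go back to Kruskal and Shepard (1974). The closest identification result is that of Lyu and Fu (2022), who treat noiseless data with one index and an unknown invertible link per series. At the other extreme, Feng (2023) allows arbitrary smooth functions of the factors and estimates the common component at nonparametric rates, but the factors themselves are not identified in that model. Other identification results rely on anchor variables (Moran and Krishnan, 2026), or on sparsity or distributional variation (Zheng et al., 2025).

In this work every predictor follows the model that sufficient forecasting reserves for the target, with its own link and its own $L$ indices. Several indices change the nature of the problem. A single-index function has flat level sets, so it reveals a family of parallel hyperplanes in the factor space. For $L\ge2$ the level sets are curved, the link cannot be inverted, and a scalar series does not reveal its indices even locally.

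Our contribution has two parts. First, sufficient dimension reduction is by itself an identifying restriction. For generic smooth panels it is enough that each series ignores *one* unknown direction, that is, $L\le K-1$ (Proposition 2.1 and Theorem 3.1). Second, the unknown links cost at most a logarithm. Under the regularity conditions of Section 3.1, the factors can be estimated in polynomial time, up to an affine map, at the rate $\omega_{p,T}\log(pT)$ (Theorem 3.2). To our knowledge, neither affine identification nor a rate for the factors was known for unknown links with $L\ge2$ unknown indices.

Section 2 presents the model, the identification argument and the estimator. Section 3 gives the asymptotic theory, and Section 4 discusses its limits. All proofs are in the Appendix.

## 2 Sufficient forecasting with multi-index predictors

### 2.1 Factor models and forecasting

Let $f_t\in\mathbb R^K$ be unobserved, and consider

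$$y_{t+1}=h(\Phi'f_t,\epsilon_{t+1}),\tag{2.1}$$

$$x_{it}=h_i(B_i'f_t,u_{it}),\qquad 1\le i\le p,\quad 1\le t\le T.\tag{2.2}$$

Here $\Phi$ is $K\times L_0$, and each $B_i$ is $K\times L$ with orthonormal columns. The links, the matrices and the law of the factors are unknown. The errors are stationary and independent of the factor process. A series may use fewer than $L$ indices, or none. Put

$$g_i(z)=Eh_i(z,u_{it}),\qquad m_i(f)=g_i(B_i'f),\qquad e_{it}=x_{it}-m_i(f_t).$$

We call any function of the form $g(B'f)$, with $B$ of size $K\times L$, an *$L$-index function*. We write $x_t=(x_{1t},\dots,x_{pt})'$ and $X=(x_1,\dots,x_T)$.

An invertible affine transformation of the factors preserves (2.1) and (2.2), so identification up to such a map is the most one can ask for. If $L=K$, the factors $\psi(f_t)$ generate the same panel for every diffeomorphism $\psi$, once the links are adjusted. We therefore assume $1\le L<K$.

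### 2.2 Identification of the factors

For a smooth function $m$, let $Jm=(\nabla m,\nabla^2m)$, a $K\times(K+1)$ matrix. For a matrix $J$ of this size, let $\Lambda(J)$ be the vector of all its minors of order $L+1$. The gradient and Hessian of $g(B'f)$ have their columns in the span of $B$, a fact behind principal Hessian directions (Li, 1992). Hence $\Lambda(Jm)=0$ for every $L$-index function.

A nonlinear change of coordinates adds to the Hessian a term that is linear in the gradient. For symmetric $K\times K$ matrices $Q=(Q_1,\dots,Q_K)$, write $Q(v)=\sum_kv_kQ_k$ and define

$$\mathcal R(f,Q)=\frac1p\sum_{i=1}^p\Big\|\Lambda\big(\nabla m_i(f),\ \nabla^2m_i(f)-Q(\nabla m_i(f))\big)\Big\|^2 .\tag{2.3}$$

**Proposition 2.1.** *Suppose that $\mathcal R(f,Q)>0$ for all $Q\ne0$ and all $f$ in a connected open set. Let $\psi$ be a $C^2$ map from this set to $\mathbb R^K$ with invertible Jacobian. If $m_i=\tilde m_i\circ\psi$ for $C^2$ $L$-index functions $\tilde m_1,\dots,\tilde m_p$, then $\psi$ is affine.*

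Some condition is needed. If the span of every $B_i$ contains the first coordinate axis, the first factor can be transformed freely. Theorem 3.1 shows that such failures are not generic.

### 2.3 Estimation

Set $\varrho=\omega_{p,T}\log(pT)$. Fix an integer $s\ge4$ with $s>1+L/2$, and a constant $M\ge1$. Let $\mathcal G$ be the class of $C^s$ functions on $\mathbb R^L$ whose derivatives of orders $0,\dots,s$ are bounded by $M$. The procedure uses three small constants $c_0,\kappa,\varepsilon\in(0,1)$.

We first denoise the panel by neighborhood smoothing, following Zhang, Levina and Zhu (2017) and Feng (2023). With $\tau=\varrho^{1/(K+2)}$, put

$$D_{rt}=\frac{\|X'(x_r-x_t)\|}{p\sqrt T},\qquad \bar x_t=\frac{\sum_r(1-D_{rt}/\tau)_+\,x_r}{\sum_r(1-D_{rt}/\tau)_+}.\tag{2.4}$$

Next we fit the model to constant accuracy. Let $\mathcal G_\varepsilon\subset\mathcal G$ be a finite $\varepsilon/2$-net for the supremum norm on the unit ball. Find points $f_t^0$ in the unit ball, $K\times L$ matrices $B_i^0$ with orthonormal columns, and links $g_i^0\in\mathcal G_\varepsilon$ such that, for all $i,r,t$,

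$$|\bar x_{it}-g_i^0(B_i^{0\prime}f_t^0)|\le\varepsilon,\qquad \|f_r^0-f_t^0\|\le\sqrt{M/p}\,\|\bar x_r-\bar x_t\|+\varepsilon .\tag{2.5}$$

The second inequality prevents the fit from tearing the factor space into pieces. We then keep the series that visibly use all $L$ indices:

$$w_{it}=\nabla g_i^0(B_i^{0\prime}f_t^0),\qquad \mathcal S=\Big\{i:\lambda_{\min}\Big(T^{-1}\sum_tw_{it}w_{it}'\Big)\ge c_0\Big\}.\tag{2.6}$$

Finally we refine the fit. Let $\Theta$ be the convex set of all $\theta=((\tilde f_t)_{t\le T},(\tilde B_i)_{i\in\mathcal S})$ with

$$\|\tilde f_t-f_t^0\|\le\kappa,\quad\|\tilde B_i-B_i^0\|_F\le\kappa,\quad\sum_t(\tilde f_t-f_t^0)(1,f_t^{0\prime})=0,\quad B_i^{0\prime}(\tilde B_i-B_i^0)=0 .$$

The two equalities are normalizations. Let $\mathcal H$ be the Sobolev space $H^s(\mathbb R^L)$ with the rescaled norm $\|\varphi\|_{\mathcal H}=\|\kappa^{-1}\varphi(\kappa\,\cdot)\|_{H^s}$. Start from $\theta^0=(f_t^0,B_i^0)$. Given $\theta^k=(f_t^k,B_i^k)$, put $z_{it}^k=B_i^{k\prime}f_t^k$ and $\lambda_k=2^{-k}$. Obtain $\theta^{k+1}$ by minimizing, over $\theta\in\Theta$ and $\varphi_i\in\mathcal H$,

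$$\frac1{pT}\sum_{i\in\mathcal S}\sum_t\Big[x_{it}-g_i^0(z_{it}^k)-\varphi_i(z_{it}^k)-w_{it}'\big\{B_i^{k\prime}(\tilde f_t-f_t^k)+(\tilde B_i-B_i^k)'f_t^k\big\}\Big]^2+\frac{\lambda_k^2}p\sum_{i\in\mathcal S}\|\varphi_i\|_{\mathcal H}^2 .\tag{2.7}$$

Iterated linearization with decreasing smoothing is familiar from index models with observed covariates (Hristache et al., 2001; Xia et al., 2002). Here the covariates are updated as well.

**Algorithm 1.** Sufficient forecasting using multi-index factor models

- Step 1: Denoise the predictors by (2.4).
- Step 2: Find a solution of (2.5), and select the series (2.6).
- Step 3: Solve (2.7) for $k=0,1,\dots$ as long as $\lambda_k\ge\varrho/\kappa$. Call the last iterate $(\hat f_t,\hat B_i)$.
- Step 4: Standardize the $\hat f_t$, and obtain the predictive indices by sliced inverse regression with response $y_{t+1}$.

### 2.4 Choices of tuning parameters

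We take $K,L,s,M$ as known. The constants are chosen in the order $c_0,\kappa,\varepsilon$, each sufficiently small. They do not depend on $p$ or $T$, and no bandwidth has to be tuned to an individual series.

Step 2 is a finite search. For a small constant $c$, take a maximal set of dates whose vectors $\bar x_t$ are more than $c\varepsilon\sqrt p$ apart, and attach every other date to the nearest of them. Try all assignments of the resulting groups to points of a $c\varepsilon$-net of the unit ball. For each assignment, test each series separately against $\mathcal G_\varepsilon$ and a $c\varepsilon$-net of loading matrices. Lemma 5.3 shows that, with probability tending to one, the number of groups is bounded and the search succeeds.

Step 3 consists of $O(\log T)$ convex quadratically constrained quadratic programs. They have polynomial size by the representer theorem, and need only be solved to objective accuracy $\varrho^2$. The running time is thus polynomial in $p$ and $T$, although the constant from Step 2 may be very large.

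## 3 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|Q\|^2=\sum_k\|Q_k\|_F^2$. The $L$-th largest singular value is $\sigma_L$, and $\Pi(B)$ is the orthogonal projection onto the span of $B$. The quantities $K,L,s,M$ and the set $\Omega$ below are fixed, while $p,T\to\infty$ with $\varrho\to0$. "With high probability" means with probability tending to one.

### 3.1 Assumptions

**Assumption 3.1 (Factors).** The process $\{f_t\}$ is strictly stationary, with $\beta$-mixing coefficients $\beta(k)\le Me^{-k/M}$. Its marginal law $\mu$ is supported on a compact convex subset $\Omega$ of the unit ball, and has a density between $1/M$ and $M$ on $\Omega$.

The algorithm does not use $\Omega$ or $\mu$. We assume neither ellipticity nor independence between the factors.

**Assumption 3.2 (Links and loadings).** For all $f,\tilde f\in\Omega$ and all $Q$:

1. Smoothness: $g_i\in\mathcal G$ for every $i$.
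2. Pervasiveness: $p^{-1}\sum_i\{m_i(f)-m_i(\tilde f)\}^2\ge\|f-\tilde f\|^2/M$.
3. Rigidity: $\mathcal R(f,Q)\ge\|Q\|^2/M$.

For linear links, condition (2) is the usual eigenvalue condition on the loadings. Condition (3) is its second-order counterpart. Both are generic in the following sense.

**Theorem 3.1.** *Let $1\le L<K$. Let $\bar g_1,\bar g_2,\dots$ be arbitrary functions on $\mathbb R^L$ with $C^s$ norm at most $M_0$. Let $(B_i,b_i,S_i)$ be independent across $i$, where $b_i\in\mathbb R^L$, $S_i$ is symmetric, and $\|b_i\|,\|S_i\|\le M_0$. Suppose that each triple has density at most $M_0$ with respect to the product of the uniform law on orthonormal $K\times L$ matrices and Lebesgue measure. On the unit ball, set*

$$g_i(z)=\bar g_i(z)+b_i'z+\tfrac12z'S_iz .$$

*Then Assumption 3.2 holds with probability tending to one as $p\to\infty$, for an $M$ that depends only on $K,L,s,M_0$.*

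Thus any smooth panel is likely to satisfy the assumption after independent perturbations of any fixed size, however small. In what follows, links and loadings are deterministic.

**Assumption 3.3 (Residuals and dependence).** For every array $(v_{it})$,

$$E\Big\{\exp\Big(\sum_{i,t}v_{it}e_{it}\Big)\,\Big|\,f_1,\dots,f_T\Big\}\le\exp\Big(M\sum_{i,t}v_{it}^2\Big).$$

This covers conditionally independent sub-Gaussian errors, including binary and heteroskedastic series. It also allows serial and cross-sectional correlation. For example, it holds by Gaussian concentration if the $h_i$ are uniformly Lipschitz in $u$ and the array $(u_{it})$ is Gaussian with a covariance matrix of bounded spectral norm.

### 3.2 Rate of convergence

Let $G_i=E\{\nabla m_i(f_t)\nabla m_i(f_t)'\}$.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold, with $1\le L<K$ and $\varrho\to0$. Choose $c_0,\kappa,\varepsilon$ successively small enough, depending only on $K,L,s,M,\Omega$. There is a constant $C$ such that, with high probability, some matrix $A$ and vector $a$ with $\|A\|+\|A^{-1}\|+\|a\|\le C$ satisfy*

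$$\frac1T\sum_{t=1}^T\|\hat f_t-Af_t-a\|^2+\frac1p\sum_{i\in\mathcal S}\big\|\Pi(\hat B_i)-\Pi((A')^{-1}B_i)\big\|^2\le C\,\omega_{p,T}^2\log^2(pT).\tag{3.1}$$

*Moreover, $\mathcal S$ contains every $i$ with $\sigma_L(G_i)>C_*c_0$, where $C_*$ does not depend on the tuning constants.*

The exponents in (3.1) do not involve $K$, $L$ or $s$. In contrast, the minimax rate for a single link is $T^{-s/(2s+L)}$, even with observed factors. The next result shows that the bound for the factors is optimal up to the logarithm when $T\ge p$.

**Proposition 3.1.** *Let $g_i\in\mathcal G$ and $\varrho\to0$. Let the $f_t$ be independent and uniform on $\Omega$, and let the $e_{it}$ be independent $N(0,1)$ variables, independent of the factors. There is $c>0$ such that every estimator, even one that knows all the $m_i$, satisfies*

$$\min_{A,a}\ T^{-1}\sum_t\|f_t-A\hat f_t-a\|^2\ge c/p$$

*with probability at least $1/2$ for all large $p$ and $T$.*

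### 3.3 Sufficient predictive indices

Let $f_t^{\rm s}=\mathrm{cov}(f_t)^{-1/2}(f_t-Ef_t)$, and let $\hat f_t^{\rm s}$ be $\hat f_t$ standardized by its sample mean and covariance. For a fixed number $H$ of slices $I_1,\dots,I_H$ of equal probability, define

$$\Sigma_{f|y}=\frac1H\sum_{j=1}^HE(f_t^{\rm s}\mid y_{t+1}\in I_j)\,E(f_t^{\rm s}\mid y_{t+1}\in I_j)' .$$

Let $\hat\Sigma_{f|y}$ be its sample version, computed from $\hat f_t^{\rm s}$ with slices of equal size. Let $P$ project onto the range of $\Sigma_{f|y}$, and let $\hat P$ project onto the $L_0$ leading eigenvectors of $\hat\Sigma_{f|y}$. Under the linearity and nondegeneracy conditions of Fan, Xue and Yao (2017), the range of $P$ is the central subspace, and $Pf_t^{\rm s}$ carries the sufficient predictive indices.

**Corollary 3.1.** *Assume the conditions of Theorem 3.2. Suppose also that $(f_t,u_t,\epsilon_{t+1})$ is strictly stationary with $\beta$-mixing coefficients at most $Mp^Me^{-k/M}$. Let $(f_t,y_{t+1})$ have a fixed law under which $y_{t+1}$ is continuously distributed and $\Sigma_{f|y}$ has rank $L_0$.*

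*(a) There is a random orthogonal matrix $O$ with $\|\hat P-OPO'\|=O_p(\omega_{p,T}\log(pT))$.*

*(b) Suppose that $\omega_{p,T}\log^2(pT)\to0$. Run Algorithm 1 on the dates $T,T-q,T-2q,\dots$, with $q=\lceil\log^2(pT)\rceil$, listed in uniformly random order. Then, for a random orthogonal $O$, the indices at the forecast origin satisfy*

$$\|\hat P\hat f_T^{\rm s}-OPf_T^{\rm s}\|=O_p(\omega_{p,T}\log^2(pT)).$$

## 4 Discussion

Linearity of the predictors is commonly used both to fix the coordinates of the factors and to estimate them accurately. Under the assumptions above, a proper index structure in each series serves both purposes, at the cost of a logarithm.

The theory has limits. It does not cover unbounded factors, a growing $K$, or the selection of $K$ and $L$. Rigidity excludes some panels, such as those in which each series loads on a single factor. The admissible $\varepsilon$ comes from a compactness argument and is not explicit. Step 2 therefore proves that a polynomial-time initialization exists, but it is not a practical one, and we report no numerical study.

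## 5 Appendix

Constants $c,C>0$ may change from line to line. They depend on $K,L,s,M,\Omega$, and on $c_0$ once it is fixed after Lemma 5.3. They do not depend on $\kappa$ or $\varepsilon$ unless stated. We first collect four known results.

**Lemma 5.1.**

*(a) On a bounded Lipschitz domain, $\|u\|_{H^j}\le C(\|\nabla u\|_{H^{j-1}}+\|u\|_{H^{j-1}})$ for $j=0,-1$, where $H^{-k}$ is the dual of $H_0^k$ (Nečas, 1966; Amrouche and Girault, 1994).*

*(b) Consider functions of bounded $C^s$ norm, on convex sets of bounded diameter that contain a ball of fixed radius. Their $C^{s-1}$ norm tends to zero uniformly as their $L^2$ norm does (Adams and Fournier, 2003, Chapter 5).*

*(c) The joint law of $n$ observations of a stationary process, spaced $q$ apart, is within total variation distance $n\beta(q)$ of the product law (Yu, 1994).*

*(d) Let $Z_1,\dots,Z_n\in\mathbb R^d$ be i.i.d. with $\|Z_1\|^2\le R$ and $EZ_1Z_1'\preceq I$. For $0<\eta\le1$, $P(\|n^{-1}\sum_jZ_jZ_j'-EZ_1Z_1'\|>\eta)\le2d\exp\{-n\eta^2/(4R)\}$ (Tropp, 2012).*

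Applying (a) twice gives $\|u\|_{L^2}\le C(\|\nabla^2u\|_{H^{-2}}+\|u\|_{H^{-1}})$. Since $L^2$ embeds compactly in $H^{-1}$, and $\nabla^2u=0$ only for affine $u$, it follows that

$$\min_{\ell\text{ affine}}\|u-\ell\|_{L^2(\Omega)}\le C\|\nabla^2u\|_{H^{-2}(\Omega)} .\tag{5.1}$$

By *blocking* we mean splitting the dates into residue classes modulo $q=\lceil C\log T\rceil$. By (c), each class may be treated as an i.i.d. sample of size at least $cT/\log T$, at a total cost $o(1)$ in probability.

### 5.1 Proof of Proposition 2.1

Fix $f$, and let $U$ be the Jacobian of $\psi$ at $f$. Put $Q(v)=\sum_k((U')^{-1}v)_k\nabla^2\psi_k(f)$. The chain rule gives

$$\big(\nabla m_i,\ \nabla^2m_i-Q(\nabla m_i)\big)=U'\,(J\tilde m_i)(\psi(f))\,\mathrm{diag}(1,U).$$

The right side has rank at most $L$. Hence $\mathcal R(f,Q)=0$, so $Q=0$ and $\nabla^2\psi_k(f)=0$ for all $k$. $\square$

### 5.2 Proof of Theorem 3.1

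In this proof, constants depend only on $K,L,s,M_0$. Smoothness follows by cutting off the quadratic term outside the unit ball.

*Pervasiveness.* Let $v=(f-\tilde f)/\|f-\tilde f\|$. The quotient $\{m_i(f)-m_i(\tilde f)\}/\|f-\tilde f\|$ equals $b_i'B_i'v$ plus a term free of $b_i$. Distinguish whether or not $\|B_i'v\|\le\sqrt c$, and in the second case integrate over $b_i$ first. For small $c$, the quotient then exceeds $c$ in absolute value with probability at least $1/2$, so its second moment is at least $c^2/2$.

The quotient also equals $v'\int_0^1\nabla m_i(\tilde f+r(f-\tilde f))\,dr$, which is bounded and Lipschitz in $(v,f,\tilde f)$. Hoeffding's inequality on a finite net gives condition (2).

*Rigidity.* We have $Jm_i(f)=(Bb,BSB')$, where $(B,b,S)$ is

$$\vartheta_i(f)=\big(B_i,\ b_i+\nabla\bar g_i(B_i'f)+S_iB_i'f,\ S_i+\nabla^2\bar g_i(B_i'f)\big).$$

This change of variables preserves the reference measure. So $\vartheta_i(f)$ has density at most $M_0$ on the compact set $\mathcal K=\{B'B=I,\ \|b\|\le C,\ \|S\|\le C\}$.

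Let $\mathcal P$ be the space of restrictions to $\mathcal K$ of polynomials of degree at most $3(L+1)$, with the supremum norm. Because $L<K$, the matrices $B$ form a connected analytic manifold, so a nonzero $\pi\in\mathcal P$ vanishes only on a null set. The unit sphere of $\mathcal P$ is compact. Hence there is $c>0$ such that $\{|\pi|\le c\|\pi\|\}$ has reference measure at most $1/(2M_0)$ for every nonzero $\pi$. It follows that $E\pi(\vartheta_i(f))^2\ge c^2\|\pi\|^2/2$. Since $\vartheta_i$ is Lipschitz in $f$, Hoeffding's inequality on a finite net gives, with high probability,

$$p^{-1}\sum_i\pi(\vartheta_i(f))^2\ge c^2\|\pi\|^2/4\qquad\text{for all }\pi\in\mathcal P\text{ and }\|f\|\le1 .\tag{5.2}$$

Apply (5.2) to each minor of order $L+1$ of $(Bb,\ BSB'-Q(Bb))$. The part of a minor that is linear in $Q$ is one of its homogeneous components in $b$. This component has degree two if the minor uses the first column, and degree one otherwise. Taking a homogeneous component is a bounded operator on $\mathcal P$. Therefore

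$$\mathcal R(f,Q)\ge c\sup_{\mathcal K}\big\|D\Lambda(Bb,BSB')[(0,Q(Bb))]\big\|^2,$$

where $D\Lambda(J)[Z]$ is the derivative of $\Lambda$ at $J$ in the direction $Z$. The supremum is the square of a seminorm in $Q$. It remains to show that it vanishes only at $Q=0$.

Suppose that it vanishes. Being polynomial in $(b,S)$, the derivative then vanishes for all $b$ and $S$. We use the following fact: if $J$ has rank $L$ and $D\Lambda(J)[Z]=0$, then $v'Z\bar w=0$ whenever $v'J=0$ and $J\bar w=0$. To see it, change bases so that $J$ has $I_L$ in its upper left corner and zeros elsewhere. The entries of the lower right block of $Z$ are then derivatives of minors.

Take nonzero orthogonal vectors $g,v\in\mathbb R^K$, and any $w\in\mathbb R^K$. Since $L<K$, there is a $B$ whose span contains $g$ and is orthogonal to $v$. Put $b=B'g$. Choose $S$ to be the identity or a reflection, such that $SB'w=-w_0b$ for some scalar $w_0$. Then $J=(Bb,BSB')$ has rank $L$, $v'J=0$, and $J(w_0,w')'=0$. Hence $v'Q(g)w=0$.

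Since $v\perp g$ and $w$ were arbitrary, symmetry gives $Q(g)=c(g)gg'$ for a scalar $c(g)$. For linearly independent $g_1,g_2$, linearity of $Q$ gives

$$c(g_1+g_2)(g_1+g_2)(g_1+g_2)'=c(g_1)g_1g_1'+c(g_2)g_2g_2' .$$

The cross terms force $c(g_1+g_2)=0$, and then $c(g_1)=c(g_2)=0$. Thus $Q=0$. $\square$

### 5.3 Proof of Theorem 3.2

Lemmas 5.2 and 5.3 place the coarse fit near an affine image of the truth. Lemmas 5.4 and 5.5 give a lower bound on the curvature of the criterion. We then show that each iteration halves the error bound.

**Lemma 5.2.** *$\max_{i,t}|\bar x_{it}-m_i(f_t)|\to0$ in probability.*

*Proof.* Let $\mathbf M$ and $\mathbf E$ be the $p\times T$ matrices of means and errors, with columns $\mathbf m_t$ and $e_t$. By Assumption 3.3 and standard net and union bounds, with high probability

$$\|\mathbf E\|\le C(\sqrt p+\sqrt T),\quad\max_t\|e_t\|\le C\sqrt p,\quad\max_i\sum_te_{it}^2\le CT,\quad\max_{r,t}|\mathbf m_r'e_t|\le C\sqrt{p\log T}.$$

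Define $D_{rt}^\circ$ as in (2.4), with $\mathbf M$ in place of $X$. Since $X'x_t-\mathbf M'\mathbf m_t=\mathbf M'e_t+\mathbf E'x_t$, we have $\max|D_{rt}-D_{rt}^\circ|\le C\varrho$. Blocking and the Vapnik–Chervonenkis inequality show that, with high probability, every ball of radius $d\le2$ centered in $\Omega$ contains a fraction at least $cd^K-C\varrho$ of the $f_t$.

Let $d=\|f_r-f_t\|$ and $v=\mathbf m_r-\mathbf m_t$. Smoothness gives $D_{rt}^\circ\le Cd$, and pervasiveness gives $\|v\|^2\ge pd^2/M$. One of $|v'\mathbf m_r|$ and $|v'\mathbf m_t|$ is at least $\|v\|^2/2$. Every $f_j$ within $cd$ of the corresponding factor has $|v'\mathbf m_j|\ge\|v\|^2/4$. Therefore

$$(D_{rt}^\circ)^2\ge cd^4(cd^K-C\varrho).$$

Thus $D_{rt}\le\tau$ forces $d=o(1)$ uniformly, and the bias of (2.4) tends to zero.

The denominator in (2.4) is at least $c\tau^KT$. With $D^\circ$ in place of $D$, the weights depend only on the factors, so the noise in the numerator is at most $C\varrho T$ for all $i,t$ with high probability. Restoring $D$ changes it by at most $C\varrho T/\tau$. The noise in $\bar x_{it}$ is therefore at most $C\varrho/\tau^{K+1}=C\tau\to0$. $\square$

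**Lemma 5.3.** *Given $c_0$ and $\kappa$, let $\varepsilon$ be small enough. With high probability, the search in Section 2.4 has a bounded number of groups and finds a solution of (2.5). Moreover, every solution has the following properties, with $C$ and $C_*$ independent of the tuning constants.*

*(a) There are $A,a$ with $\|A\|+\|A^{-1}\|+\|a\|\le C$ such that $f_t^*=Af_t+a$ satisfies $\max_t\|f_t^*-f_t^0\|\le\kappa$ and $\sum_t(f_t^*-f_t^0)(1,f_t^{0\prime})=0$.*

*(b) For $i\in\mathcal S$, we can write $m_i(f)=g_i^*(B_i^{*\prime}(Af+a))$, where $B_i^{0\prime}B_i^*=I$, $\|B_i^*-B_i^0\|_F\le\kappa$ and $\|g_i^*\|_{C^s}\le C$. On $B_i^{*\prime}(A\Omega+a)$, the derivatives of $g_i^*-g_i^0$ of orders $0,\dots,s-1$ are at most $\kappa^s$.*

*(c) $\mathcal S_0\subset\mathcal S\subset\mathcal S_1$, where $\mathcal S_0=\{i:\sigma_L(G_i)>C_*c_0\}$ and $\mathcal S_1=\{i:\sigma_L(G_i)\ge c_0/C_*\}$.*

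*Proof.* By Lemma 5.2 and Assumption 3.2, $\|\bar x_r-\bar x_t\|/\sqrt p$ is comparable to $\|f_r-f_t\|$, up to a uniform error $o_p(1)$. So the number of groups is bounded, and each has diameter at most $Cc\varepsilon+o_p(1)$ in the factor space. For small $c$, the true parameters rounded to the nets satisfy (2.5).

*(a)* We claim that for every $\zeta>0$ the following holds for all small $\varepsilon$. If the $f_t$ form an $\varepsilon$-net of $\Omega$, $\max|\bar x_{it}-m_i(f_t)|\le\varepsilon$, and (2.5) holds, then $\max_t\|f_t^0-Af_t-a\|\le\zeta$ for some $A,a$ bounded as in (a).

Suppose not, and take counterexamples with $\varepsilon\to0$. Assumption 3.2 and the two inequalities in (2.5) give

$$c\|f_r-f_t\|-C\varepsilon\le\|f_r^0-f_t^0\|\le C\|f_r-f_t\|+C\varepsilon .$$

Along a subsequence, the sets $\{(f_t,f_t^0)\}$ converge in Hausdorff distance to the graph of a bi-Lipschitz map $\psi$ on $\Omega$. In particular $\max_t\|f_t^0-\psi(f_t)\|\to0$.

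Write $m_i^0=g_i^0(B_i^{0\prime}\cdot)$. The pairs $(m_i,m_i^0)$ lie in a compact set for the $C^3$ norm on the ball of radius 2. Along a further subsequence, their empirical distribution converges weakly to a law $\nu$. Every pair $(m,m^0)$ in the support of $\nu$ satisfies $m=m^0\circ\psi$ on $\Omega$ and $\Lambda(Jm^0)=0$. Pervasiveness and rigidity hold with averages over $\nu$.

Let $\Gamma^0(f)=\int(\nabla m^0\nabla m^{0\prime})(\psi(f))\,d\nu$. At almost every $f$, the map $\psi$ has a Jacobian $U$, and $\nabla m(f)=U'\nabla m^0(\psi(f))$. Pervasiveness gives $U'\Gamma^0U\succeq I/M$. Hence $\Gamma^0\succeq cI$ almost everywhere, and everywhere by continuity. It follows that, almost everywhere,

$$U(f)=\Gamma^0(f)^{-1}\int\nabla m^0(\psi(f))\,\nabla m(f)'\,d\nu .$$

The right side is continuous, so $\psi$ is $C^1$ in the interior of $\Omega$. The right side is then $C^1$, so $\psi$ is $C^2$. The proof of Proposition 2.1, with averages over $\nu$, shows that $\psi$ is affine. This contradiction proves the claim.

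The hypotheses of the claim hold with high probability. Let $\tilde f_t$ be the affine image of $f_t$ that it provides, and set $f_t^*=\tilde f_t+N(1,\tilde f_t')'$, where

$$N=\Big\{\sum_t(f_t^0-\tilde f_t)(1,f_t^{0\prime})\Big\}\Big\{\sum_t(1,\tilde f_t')'(1,f_t^{0\prime})\Big\}^{-1}.$$

The sample second moment matrix of $(1,f_t')'$ is bounded below with high probability, so $\|N\|\le C\zeta$. This proves (a), with $C\zeta$ in place of $\kappa$.

*(b) and (c).* Here "small" means as small as desired, uniformly in $i$, by the choice of $\zeta$ and $\varepsilon$. Define $m_i^*$ by $m_i^*(Af+a)=m_i(f)$. Then $m_i^*-m_i^0$ is small on $A\Omega+a$. By Lemma 5.1(b), so is its gradient. The law of large numbers holds uniformly over bounded Lipschitz functions on $\Omega$. Consequently

$$B_i^0\Big(T^{-1}\sum_tw_{it}w_{it}'\Big)B_i^{0\prime}-(A')^{-1}G_iA^{-1}\tag{5.3}$$

is small. Once its norm is below $c_0/2$, Weyl's inequality gives (c).

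Let $i\in\mathcal S$ and $\Pi_i=\Pi((A')^{-1}B_i)$. Evaluating the quadratic form (5.3) on the kernel of $\Pi_i$ shows that $(I-\Pi_i)B_i^0$ is small. Put

$$B_i^*=\Pi_iB_i^0(B_i^{0\prime}\Pi_iB_i^0)^{-1},\qquad g_i^*(z)=m_i^*(B_i^0z).$$

Then $B_i^{0\prime}B_i^*=I$, and $B_i^*-B_i^0$ is small. Since $m_i^*(f)$ depends only on $B_i^{*\prime}f$, we have $m_i^*=g_i^*(B_i^{*\prime}\cdot)$. Thus $g_i^*-g_i^0$ is small on $B_i^{*\prime}(A\Omega+a)$, and Lemma 5.1(b) completes the proof. $\square$

We now fix $c_0$. Put $\mathcal T_m(f)Q=D\Lambda(Jm(f))[(0,Q(\nabla m(f)))]$. Scaling $Q$ to zero in the rigidity condition gives $p^{-1}\sum_i\|\mathcal T_{m_i}Q\|^2\ge\|Q\|^2/M$.

If $i\notin\mathcal S_0$, then $\int(\partial_vm_i)^2d\mu\le C_*c_0$ for all unit vectors $v$ in a subspace of dimension $K-L+1$. Apply Lemma 5.1(b) to $\partial_vm_i$, with $s-1$ in place of $s$. It shows that $\sigma_L(Jm_i(f))\to0$ uniformly as $c_0\to0$. The entries of $D\Lambda(J)$ are minors of order $L$, up to sign, or zero, so $\|\mathcal T_{m_i}\|\le C\sigma_L(Jm_i)$. For small $c_0$ we therefore have, on $\Omega$,

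$$\frac1p\sum_{i\in\mathcal S_0}\|\mathcal T_{m_i}Q\|^2\ge\frac{\|Q\|^2}{2M},\qquad\Gamma(f):=\frac1p\sum_{i\in\mathcal S_0}\nabla m_i\nabla m_i'\succeq cI .\tag{5.4}$$

The second bound follows from the first by taking $Q(g)=(v'g)I$. Note that $\mathcal S_0$ is deterministic.

Since $s>1+L/2$, Sobolev embedding and scaling give

$$\|\varphi\|_\infty+\|\nabla\varphi\|_\infty\le C\|\varphi\|_{\mathcal H}.\tag{5.5}$$

We write $\|\cdot\|_T$ and $\|\cdot\|_\mu$ for the sample and population $L^2$ norms, and similarly for inner products. Let $\mathcal W$ consist of all products of at most five functions taken from the coordinates of $f$, the entries of $\Gamma^{-1}$, and the coordinates of $\nabla m_1,\dots,\nabla m_p$. An *atom* is a function

$$\zeta(f)=w(f)\{b+\varphi(V'f)\},\qquad w\in\mathcal W,\quad b\in\mathbb R,\quad\varphi\in\mathcal H,\quad\|V\|\le C .$$

Its size is $|\zeta|=|b|+\|\varphi\|_{\mathcal H}$. The next lemma uses the regularized covariance argument from kernel regression (Bach, 2013).

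**Lemma 5.4.** *For each $\eta>0$ there is $C_\eta$, independent of $\kappa$, such that with high probability every finite sum of atoms satisfies*

$$\bigg|\,\Big\|\sum_j\zeta_j\Big\|_T^2-\Big\|\sum_j\zeta_j\Big\|_\mu^2\,\bigg|\le\eta\Big(\sum_j[\zeta_j]\Big)^2,\qquad\text{where }[\zeta]=\|\zeta\|_T+C_\eta\varrho|\zeta| .$$

*Proof.* By bilinearity, it suffices to prove $|\langle\zeta,\tilde\zeta\rangle_T-\langle\zeta,\tilde\zeta\rangle_\mu|\le C\eta[\zeta][\tilde\zeta]$ for $\eta\le1/2$.

Round $V$, and then $V'f$, to grids of mesh $1/T$. By (5.5), this changes $\zeta$ uniformly by at most $C|\zeta|/T=o(1)[\zeta]$. The evaluation functionals at the $O(T^L)$ grid points have norm at most $C$ in $\mathcal H$. A rounded atom is therefore $\alpha'\Psi(f)$, where $\|\alpha\|\le|\zeta|$, $\|\Psi\|\le C$, and the dimension is $O(T^L)$. The map $\Psi$ comes from a deterministic list of length at most $(pT)^C$.

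Stack any two maps of the list into a vector $\Xi$. Let $\Sigma$ and $\Sigma_T$ be its population and sample second moment matrices, and put $\varpi=C_\eta\varrho$. Apply blocking and Lemma 5.1(d) to $(\Sigma+\varpi^2I)^{-1/2}\Xi$, with $R=C/\varpi^2$. The exponent has magnitude at least $c\eta^2C_\eta^2\log(pT)$. For large $C_\eta$, a union bound gives, for all pairs,

$$\big\|(\Sigma+\varpi^2I)^{-1/2}(\Sigma_T-\Sigma)(\Sigma+\varpi^2I)^{-1/2}\big\|\le\eta .$$

In particular $\Sigma+\varpi^2I\preceq2(\Sigma_T+\varpi^2I)$. These two bounds give the required inequality for rounded atoms, and the rounding error is absorbed. $\square$

The next lemma is the core of the proof. It says that changes in the links and loadings can conceal a displacement of the factors only if the displacement is nearly affine. Its population step follows the proof of Korn's inequality in Duvaut and Lions (1976).

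For an affine map $\ell$, let $\|\ell\|$ be the norm of its coefficients and $\nabla\ell$ its linear part. We write $\operatorname{av}_i$ for $p^{-1}\sum_{i\in\mathcal S}$.

**Lemma 5.5.** *There is $C$ such that, for each sufficiently small $\eta>0$, the following holds with high probability, simultaneously for all*

- *sets $\mathcal S$ with $\mathcal S_0\subset\mathcal S\subset\mathcal S_1$;*
- *vectors $\delta_1,\dots,\delta_T\in\mathbb R^K$, affine maps $\ell_i:\mathbb R^K\to\mathbb R^K$, and functions $\varphi_i\in\mathcal H$;*
- *matrices $V_i$, bounded as in the definition of an atom, whose spans have orthonormal bases $\tilde B_i$ with $\|\tilde B_i-B_i\|\le\eta$.*

*Define*

$$\xi_{it}=\nabla m_i(f_t)'\{\delta_t+\ell_i(f_t)\}-\varphi_i(V_i'f_t),$$

$$R^2=\operatorname{av}_i\big(\|\xi_i\|_T^2+C_\eta^2\varrho^2\|\varphi_i\|_{\mathcal H}^2\big),\qquad N^2=\|\delta\|_T^2+\operatorname{av}_i\|\ell_i\|^2,\qquad\mathcal E^2=R^2+\eta N^2 .$$

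*Then*

$$\min_{\ell\text{ affine}}\|\delta-\ell\|_T\le C\mathcal E,\qquad\operatorname{av}_i\big\|B_i'\,\nabla\ell_i\,(I-B_iB_i')\big\|^2\le C(\mathcal E^2+\|\delta\|_T^2).\tag{5.6}$$

*Proof.* We work on the event of Lemma 5.4, with $C_\eta\varrho\le1$. By density, we may assume that the $\varphi_i$ are smooth.

*Step 1: extension of $\delta$ to $\Omega$.* Define

$$\gamma_i=\varphi_i(V_i'\cdot)-\nabla m_i'\ell_i,\qquad\delta^\circ=\Gamma^{-1}\frac1p\sum_{j\in\mathcal S_0}\gamma_j\nabla m_j,\qquad\xi_i^\circ=\nabla m_i'\delta^\circ-\gamma_i .$$

At the sample points, $\delta_t-\delta^\circ(f_t)=\Gamma^{-1}p^{-1}\sum_{j\in\mathcal S_0}\xi_{jt}\nabla m_j$. By (5.4),

$$\|\delta-\delta^\circ\|_T\le CR,\qquad\operatorname{av}_i\|\xi_i^\circ\|_T^2\le CR^2 .\tag{5.7}$$

Let $n_i=\|\varphi_i(V_i'\cdot)\|_T+C_\eta\varrho\|\varphi_i\|_{\mathcal H}+\|\ell_i\|$. The definition of $\xi_{it}$ gives $\operatorname{av}_in_i^2\le C(R^2+N^2)$. Both $\gamma_i$ and $\xi_i^\circ$ are sums of atoms with $\sum[\zeta]\le C(n_i+\operatorname{av}_jn_j)$. Each coordinate of $\delta^\circ$ is such a sum with $\sum[\zeta]\le C\operatorname{av}_jn_j$. Also $\|\gamma_i\|_T\le C\|\delta\|_T+\|\xi_i\|_T$. Lemma 5.4 now gives

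$$\operatorname{av}_i\|\xi_i^\circ\|_\mu^2\le C\mathcal E^2,\qquad\operatorname{av}_i\|\gamma_i\|_\mu^2\le C(\mathcal E^2+\|\delta\|_T^2),\qquad\|\delta^\circ\|_\mu\le C(R+N).\tag{5.8}$$

Put

$$\tilde m_i=g_i(\tilde B_i'\cdot),\qquad\tilde\gamma_i=\varphi_i(V_i'\cdot)-\nabla\tilde m_i'\ell_i,\qquad\tilde\xi_i=\nabla\tilde m_i'\delta^\circ-\tilde\gamma_i .$$

Since $\|\tilde m_i-m_i\|_{C^2(\Omega)}\le C\eta$, the first two bounds in (5.8) also hold for $\tilde\xi_i$ and $\tilde\gamma_i$.

*Step 2: elimination of the links and loadings.* Define the second-order linear differential operator

$$\mathcal A_iu=D\Lambda(J\tilde m_i)[Ju].$$

Its coefficients are bounded in $C^2$ because $s\ge4$. For every real $r$, both $\tilde m_i+r\varphi_i(V_i'\cdot)$ and $f\mapsto\tilde m_i(f+r\ell(f))$, with $\ell$ affine, are $L$-index functions. Differentiating the identity $\Lambda(J\,\cdot)=0$ at $r=0$ gives

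$$\mathcal A_i\{\varphi_i(V_i'\cdot)\}=0,\qquad\mathcal A_i(\nabla\tilde m_i'\ell)=0 .$$

Hence $\mathcal A_i\tilde\xi_i=\mathcal A_i(\nabla\tilde m_i'\delta^\circ)$. To evaluate this at a point $f$, we may subtract from $\delta^\circ$ its first-order Taylor polynomial at $f$. For the remainder $\bar\delta$, we have $J(\nabla\tilde m_i'\bar\delta)(f)=(0,Q(\nabla\tilde m_i))$ with $Q_k=\nabla^2\delta_k^\circ(f)$. Thus

$$\mathcal A_i\tilde\xi_i=\mathcal T_{\tilde m_i}\nabla^2\delta^\circ .\tag{5.9}$$

For small $\eta$, (5.4) shows that $\mathcal U=p^{-1}\sum_{i\in\mathcal S_0}\mathcal T_{\tilde m_i}'\mathcal T_{\tilde m_i}\succeq cI$. Solving (5.9) gives

$$\nabla^2\delta^\circ=\frac1p\sum_{i\in\mathcal S_0}\mathcal U^{-1}\mathcal T_{\tilde m_i}'\mathcal A_i\tilde\xi_i .$$

The operators on the right have order two, with coefficients bounded in $C^2$. Integration by parts against test functions yields

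$$\|\nabla^2\delta^\circ\|_{H^{-2}}\le C\operatorname{av}_i\|\tilde\xi_i\|_\mu\le C\mathcal E .$$

By (5.1), some affine $\ell$ has $\|\delta^\circ-\ell\|_\mu\le C\mathcal E$, and then $\|\ell\|\le C(R+N)$ by (5.8). Lemma 5.4 gives $\|\delta^\circ-\ell\|_T\le C\mathcal E$. Together with (5.7), this proves the first inequality in (5.6).

*Step 3: the loadings.* Let $v$ be a unit vector with $\tilde B_i'v=0$. Then $\partial_v\nabla\tilde m_i=0$ and $\partial_v\tilde\gamma_i=-\nabla\tilde m_i'(\nabla\ell_i)v$. Let $\chi$ be the distance to the boundary of $\Omega$. Integration by parts gives

$$\Big(\int_\Omega\chi\,\nabla\tilde m_i\nabla\tilde m_i'\Big)(\nabla\ell_i)v=\int_\Omega(\partial_v\chi)\,\tilde\gamma_i\nabla\tilde m_i .$$

The matrix on the left has its range in the span of $\tilde B_i$. Its $L$-th eigenvalue is at least $c$ for small $\eta$, because $i\in\mathcal S_1$, the gradients are bounded, and a thin boundary layer has small volume. Hence $\|\tilde B_i'(\nabla\ell_i)v\|\le C\|\tilde\gamma_i\|_\mu$. Replacing $\tilde B_i$ by $B_i$ costs $C\eta\|\ell_i\|$. The bound on $\tilde\gamma_i$ from Step 1 completes the proof. $\square$

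*Proof of Theorem 3.2.* By Lemma 5.3, $\theta^*=(f_t^*,B_i^*)$ belongs to $\Theta$. For a difference of parameters $\Delta=((\Delta_t),(\beta_i))$, put

$$\|\Delta\|^2=T^{-1}\sum_t\|\Delta_t\|^2+\operatorname{av}_i\|\beta_i\|_F^2 .$$

We prove by induction that $\|\theta^k-\theta^*\|\le\lambda_k$ for every computed iterate. This holds for $k=0$ when $\kappa\le1/2$. Suppose it holds for some $k$ with $\lambda=\lambda_k\ge\varrho/\kappa$. Set

$$\Delta=\theta^{k+1}-\theta^*,\qquad(\mathcal L\Delta)_{it}=w_{it}'(B_i^{k\prime}\Delta_t+\beta_i'f_t^k).$$

For an array $v$ with rows $v_i$, minimization over the $\varphi_i$ produces the quadratic form

$$\|v\|_W^2=\operatorname{av}_i\min_{\varphi\in\mathcal H}\big\{\|v_i-\varphi(z_i^k)\|_T^2+\lambda^2\|\varphi\|_{\mathcal H}^2\big\}=\operatorname{av}_i\,T^{-1}v_i'W_iv_i .$$

Here $W_i=\{I+\mathbf K_i/(T\lambda^2)\}^{-1}$, and $\mathbf K_i$ is the kernel matrix of $\mathcal H$ at $z_{i1}^k,\dots,z_{iT}^k$. In particular $0\preceq W_i\preceq I$. Let $\langle\cdot,\cdot\rangle_W$ be the associated inner product.

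*Basic inequality.* Let $d_i=g_i^*-g_i^0$ and $z_{it}^*=B_i^{*\prime}f_t^*$. We have $\|z_{it}^k-z_{it}^*\|\le8\kappa$. On the segment joining these two points, $\nabla g_i^*$ is within $C\kappa$ of $w_{it}$. Therefore

$$x_{it}-g_i^0(z_{it}^k)=\{\mathcal L(\theta^*-\theta^k)\}_{it}+e_{it}+d_i(z_{it}^k)+r_{it},$$

where $|r_{it}|\le C\kappa(\|f_t^*-f_t^k\|+\|B_i^*-B_i^k\|_F)$. Thus $\|r\|_W\le C\kappa\lambda$. Comparing the criterion (2.7) at $\theta^{k+1}$ and $\theta^*$, and allowing an optimization error $\varrho^2$, gives

$$\|\mathcal L\Delta\|_W^2\le2\langle\mathcal L\Delta,\ e+d(z^k)+r\rangle_W+\varrho^2 .\tag{5.10}$$

*Bias.* By Lemma 5.3(b) and Taylor's theorem, the derivatives of $d_i$ of order $j\le s$ are at most $C\kappa^{s-j}$ within distance $10\kappa$ of $B_i^{*\prime}(A\Omega+a)$. Multiply $d_i$ by a cutoff that equals one within distance $8\kappa$ of this set, vanishes beyond distance $10\kappa$, and has $j$-th derivatives at most $C\kappa^{-j}$. The product agrees with $d_i$ at every $z_{it}^k$. Its squared $\mathcal H$-norm is at most

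$$C\sum_{j\le s}\kappa^{2j-2-L}\kappa^{2s-2j}\le C\kappa^{2s-2-L}\le C\kappa .$$

Hence $\|d(z^k)\|_W\le C\sqrt\kappa\,\lambda$.

*Noise.* Fix deterministic values of $\mathcal S$, $(g_i^0)$, $k$, $\theta^0$, $\theta^k$ and $\Delta$, with $\|\Delta\|\le1$. Then $\langle\mathcal L\Delta,e\rangle_W$ is a linear form in $e$ whose coefficient vector has norm at most $C(pT)^{-1/2}$.

The discrete arguments take at most $(2|\mathcal G_\varepsilon|)^pT$ values. The continuous ones have $O(p+T)$ coordinates, each bounded by $C\sqrt{p+T}$. By (5.5) the kernel is Lipschitz, and $\lambda\ge T^{-1/2}$. So the coefficient vector is Lipschitz in these coordinates, with constant $(pT)^C$. Also $\sum e_{it}^2\le CpT$ with high probability. A net of logarithmic size $O((p+T)\log(pT))$ therefore suffices. Assumption 3.3 bounds the supremum of the linear form by $O(\omega_{p,T}\sqrt{\log(pT)})=o(\varrho)$. With high probability, in all iterations,

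$$|\langle\mathcal L\Delta,e\rangle_W|\le\varrho\|\Delta\| .$$

*Curvature.* Let $\varphi_i$ attain the minima in $\|\mathcal L\Delta\|_W$. Apply Lemma 5.5 with

$$\delta_t=A^{-1}\Delta_t,\qquad\ell_i(f)=A^{-1}B_i^0\beta_i'(Af+a),\qquad V_i=A'B_i^k,$$

and with $\varphi_i$ translated by $B_i^{k\prime}a$. Translation preserves the norm of $\mathcal H$. The span of $V_i$ is within $C\kappa$ of the span of $A'B_i^*$, which is that of $B_i$. So the lemma applies when $C\kappa\le\eta$. Its residual is

$$\xi_{it}=\nabla g_i^*(z_{it}^*)'(B_i^{*\prime}\Delta_t+\beta_i'f_t^*)-\varphi_i(B_i^{k\prime}f_t^*).$$

By (5.5), this differs from $(\mathcal L\Delta)_{it}-\varphi_i(z_{it}^k)$ by at most

$$C\kappa(\|\Delta_t\|+\|\beta_i\|_F)+C\|\varphi_i\|_{\mathcal H}\|f_t^*-f_t^k\| .$$

The induction hypothesis gives $\|f^*-f^k\|_T\le\lambda$. If $\kappa\le1/C_\eta$, then also $C_\eta\varrho\le\lambda$. Hence

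$$R\le C\|\mathcal L\Delta\|_W+C\kappa\|\Delta\|,\qquad N\le C\|\Delta\| .$$

It remains to bound the left sides of (5.6) from below. The sequence $\Delta_t$ is orthogonal to $(1,f_t^{0\prime})$, and $\|f_t^*-f_t^0\|\le\kappa$. So its projection on the affine functions of $f_t$ has relative size at most $C\kappa$, and $\min_\ell\|\delta-\ell\|_T\ge\|\delta\|_T/2$.

Next, $A'B_i^*$ is a well-conditioned basis of the span of $B_i$, and $A$ maps the orthogonal complement of $B_i$ onto that of $B_i^*$. Using $B_i^{*\prime}B_i^0=I$, $B_i^{0\prime}\beta_i=0$ and $\|B_i^*-B_i^0\|_F\le\kappa$, we obtain

$$\|B_i'\,\nabla\ell_i\,(I-B_iB_i')\|\ge c\|\beta_i'\{I-\Pi(B_i^*)\}\|\ge c\|\beta_i\|_F .$$

Thus (5.6) gives $\|\Delta\|^2\le C\|\mathcal L\Delta\|_W^2+C(\eta+\kappa^2)\|\Delta\|^2$. Choosing $\eta$ and then $\kappa$ small yields $\|\Delta\|\le C\|\mathcal L\Delta\|_W$.

*Conclusion.* Insert the bias, noise and curvature bounds into (5.10). This gives $\|\mathcal L\Delta\|_W\le C(\varrho+\sqrt\kappa\,\lambda)$. Since $\varrho\le\kappa\lambda$,

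$$\|\theta^{k+1}-\theta^*\|\le C\sqrt\kappa\,\lambda_k\le\lambda_{k+1}$$

for small $\kappa$. The induction is complete, and the last iterate has error at most $\varrho/\kappa$. Both $\hat B_i$ and $B_i^*$ are within $\kappa$ of an orthonormal matrix, so $\|\Pi(\hat B_i)-\Pi(B_i^*)\|\le C\|\hat B_i-B_i^*\|_F$. This proves (3.1), with a constant depending on $\kappa$. The statement about $\mathcal S$ is Lemma 5.3(c). $\square$

### 5.4 Proof of Proposition 3.1

Partition $\mathbb R^K$ into cubes of side $p^{-1/2}$, and reveal the cube containing each $f_t$. With high probability, at least $T/2$ of the revealed cubes lie inside $\Omega$. Condition on such a configuration. Any two compatible factor sequences give data laws with Kullback–Leibler divergence at most $CT$. Hence the conditional mutual information between factors and data is at most $CT$.

For a fixed estimate, its affine images form a subspace of $\mathbb R^{KT}$ of dimension at most $K(K+1)$. The factor sequences with loss below $b^2/p$ are therefore covered by $(3\sqrt p/b)^{K(K+1)}$ balls of radius $2b\sqrt{T/p}$. For small $b$, a volume comparison bounds the conditional probability of each ball by $(Cb)^{KT/2}$.

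Since $\log p=o(T)$, Fano's inequality bounds the probability of a loss below $b^2/p$ by $C/\log(1/b)+o(1)$. Take $b$ small. $\square$

### 5.5 Proof of Corollary 3.1

*(a)* By Theorem 3.2, $\hat f_t$ is within $O_p(\varrho)$ of $A_1f_t^{\rm s}+a_1$ in root mean square, for a well-conditioned $A_1$. Its sample covariance is thus $A_1A_1'+O_p(\varrho)$. The matrix $O=(A_1A_1')^{-1/2}A_1$ is orthogonal, and

$$T^{-1}\sum_t\|\hat f_t^{\rm s}-Of_t^{\rm s}\|^2=O_p(\varrho^2).\tag{5.11}$$

By the Cauchy–Schwarz inequality, replacing $\hat f_t^{\rm s}$ by $Of_t^{\rm s}$ changes each slice mean by $O_p(\varrho)$.

Use blocking with $q$ of order $\log(pT)$, and the Vapnik–Chervonenkis inequality. The sample means of $1\{y_{t+1}\in I\}$ and $f_t^{\rm s}1\{y_{t+1}\in I\}$ are then within $O_p(\varrho)$ of their expectations, uniformly over intervals $I$. In particular, each sample slice differs from its population counterpart by a set of probability $O_p(\varrho)$. The factors are bounded, so $\|\hat\Sigma_{f|y}-O\Sigma_{f|y}O'\|=O_p(\varrho)$. The theorem of Davis and Kahan (1970) gives (a).

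*(b)* By Lemma 5.1(c), the $n=\lceil T/q\rceil$ retained observations are within total variation distance $o(1)$ of an i.i.d. sample. We may therefore treat them as i.i.d., and Assumption 3.3 continues to hold. Part (a) and (5.11) hold with $\varrho$ replaced by $\omega_{p,n}\log(pn)\le C\omega_{p,T}\log^2(pT)$.

For an i.i.d. sample, the position of date $T$ in the random list is uniform and independent of the reordered data. The conditional mean of $\|\hat f_T^{\rm s}-Of_T^{\rm s}\|^2$ is therefore the average in (5.11), and Markov's inequality bounds this error at the same rate. Finally,

$$\|\hat P\hat f_T^{\rm s}-OPf_T^{\rm s}\|\le\|\hat f_T^{\rm s}-Of_T^{\rm s}\|+\|\hat P-OPO'\|\,\|f_T^{\rm s}\|,$$

which proves (b). $\square$
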